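\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rGS}{\mathrm{rGS}}
\newcommand{\GSW}{\mathrm{GSW}}

\begin{document}

\title{On the Advantage of Greedy over Randomized Relaxation:\\
The Sharp Constants $3/2$ and $2$ for Stieltjes Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For H-matrices, the best weighted $\ell_1$-bounds known for the Gauss-Southwell method and for randomized Gauss-Seidel coincide. We ask whether the greedy method is nevertheless faster than randomized Gauss-Seidel with the best possible probabilities, and by how much. For a Stieltjes matrix $B$ with unit diagonal, the answer is governed by the sum $U$ of the entries of $B^{-1}$. The best randomized method has convergence factor exactly $1-1/U$ per relaxation. We prove that the factor of Gauss-Southwell is at most $\exp(-3/(2U))$, for $B$ and for all complex matrices dominated by $B$. This triples the rate obtained from $\ell_1$-strong convexity. A recursive construction shows that the constant $3/2$ is best possible. We also show that no order of the relaxations has a factor below $\exp(-2/(U-n))$ when the initial error is positive. For the Poisson model problem on fine grids it follows that Gauss-Southwell is at least $8\%$ faster than cyclic Gauss-Seidel, and that no order is $45\%$ faster.
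\end{abstract}

\section{Introduction}

Relaxation methods solve a nonsingular linear system
\begin{equation}\label{system:eq}
Ax=b,\qquad A\in\mathbb{C}^{n\times n},
\end{equation}
by enforcing one equation at a time. We assume throughout that $A$ has been scaled to have unit diagonal. Relaxing component $i$ then changes the iterate $x^k$ and its residual $r^k=b-Ax^k$ to
\begin{equation}\label{relax:eq}
x^{k+1}=x^k+r_i^ke_i,\qquad r^{k+1}=r^k-r_i^kAe_i,
\end{equation}
where $e_i$ is the $i$th unit vector. Taking the indices in cyclic order gives the Gauss-Seidel method. This paper compares the following two alternatives.

\begin{algorithm}[H]
\begin{algorithmic}
\For{$k=0,1,\ldots$}
\State take any index $i=i_k$ with $|r_i^k|=\|r^k\|_\infty$ and apply \eqref{relax:eq}
\EndFor
\end{algorithmic}
\caption{Gauss-Southwell}\label{greedy:alg}
\end{algorithm}

\begin{algorithm}[H]
\begin{algorithmic}
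\State fix probabilities $p_1,\ldots,p_n>0$ with sum $1$
\For{$k=0,1,\ldots$}
\State draw $i=i_k$ with probability $p_i$, independently of the past, and apply \eqref{relax:eq}
\EndFor
\end{algorithmic}
\caption{Randomized Gauss-Seidel}\label{random:alg}
\end{algorithm}

For a Hermitian positive definite (hpd) matrix which is scaled symmetrically, Algorithm~\ref{greedy:alg} amounts to maximizing $|r_i^k|^2/a_{ii}$ in the original variables. With $x^*=A^{-1}b$, we call
\[
s=-\log\Big(\limsup_{k\to\infty}\|x^*-x^k\|^{1/k}\Big)
\]
the \emph{rate} of an iteration. For Algorithm~\ref{random:alg} the norm is replaced by its expected value. The rate does not depend on the norm.

For hpd matrices, Leventhal and Lewis \cite{LL} and Griebel and Oswald \cite{GO} proved bounds in the energy norm, and these are the same for both algorithms. Frommer and Szyld \cite{FS} treated H-matrices by means of weighted $\ell_1$-norms of the residual. They optimized their bounds over the probabilities and over weighted greedy rules, and found that the two optima agree once more. They pointed out that their theory therefore does not rank the methods, although the greedy one won each of their experiments. This suggests a question about the methods themselves:
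\begin{quote}
\emph{Is Gauss-Southwell faster, by a factor that does not depend on the matrix, than randomized Gauss-Seidel with the best probabilities for that matrix? If so, what is the factor?}
\end{quote}

The closest earlier comparison is due to Nutini et al.\ \cite{Nutini}. They show that a greedy relaxation reduces the squared energy norm of the error by the factor $1-\mu_1$, where $\mu_1$ is the strong convexity constant in the $\ell_1$-norm. This improves on the bound for uniform probabilities. We will see, however, that for Stieltjes matrices it gives only half the true rate of the best randomized method. The multi-step refinement in \cite{Nutini} exploits unequal diagonal entries and gains nothing after scaling. Sharper one-step estimates for adaptive rules, such as those in \cite{GMMN,Coleman}, depend on how unevenly the current residual is distributed. In computations with Markov chains the largest residual has been observed to be twice the average one or more \cite{APC,AGL}, which hints at a gain of $2$. A one-step argument cannot establish a uniform gain, since the residual may be nearly constant.

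We answer the question for Stieltjes matrices, i.e., symmetric nonsingular M-matrices. Let $U$ be the sum of the entries of the inverse, and let the initial error be positive. Up to factors $1+O(n/U)$, which tend to $1$ for discretized elliptic problems under mesh refinement, our results read
\[
s_{\text{best randomized}}=\frac1U,\qquad
\frac{3}{2U}\le s_{\text{Gauss-Southwell}},\qquad
s_{\text{any order}}\le\frac2U .
\]
Gauss-Southwell comes arbitrarily close to each of the constants $3/2$ and $2$. Our main contributions are the lower bound $3/(2U)$ and its sharpness. This bound holds without any correction factor, for every starting vector, and for a class of non-Hermitian matrices as well.

In Section~\ref{random:sec} we determine the best randomized method and express the earlier bounds in terms of $U$. Section~\ref{greedy:sec} contains the new bound for Gauss-Southwell, and Section~\ref{sharp:sec} the matrices which show that it is sharp. Arbitrary orders and the model problem are the subject of Section~\ref{any:sec}.

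Absolute values of vectors and matrices, and inequalities between them, are meant componentwise. We write $\one=(1,\ldots,1)^T$, and $\|r\|_{u,1}=u^T|r|$ for a positive vector $u$.

\section{The best randomized method}\label{random:sec}

\begin{definition}
A \emph{Stieltjes matrix} is a real symmetric positive definite matrix with nonpositive off-diagonal entries. In this paper it always has unit diagonal and order $n\ge2$. For a Stieltjes matrix $B$ we put
\[
u=B^{-1}\one,\qquad U=\one^TB^{-1}\one .
\]
A matrix $A\in\mathbb{C}^{n\times n}$ with unit diagonal is \emph{dominated} by $B$ if $|a_{ij}|\le|b_{ij}|$ for all $i\ne j$.
\end{definition}

Writing $B=I-H$, we have $H\ge0$ and $\rho(H)<1$; see, e.g., \cite{BP}. The Neumann series gives $B^{-1}\ge0$ and $u\ge\one$. It also shows that a dominated matrix $A$ is nonsingular with $|A^{-1}|\le B^{-1}$. Every H-matrix with $|a_{ij}|=|a_{ji}|$, for example a Hermitian or a complex symmetric one, is dominated by its comparison matrix.

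Two facts will be used repeatedly. First, if $A$ is dominated by $B$ and component $i$ is relaxed, then \eqref{relax:eq} gives
\begin{equation}\label{dominate:eq}
|r^{k+1}|\le|r^k|-|r_i^k|\,Be_i,\qquad r_i^{k+1}=0 .
\end{equation}
Second, if $A=B$, a relaxation multiplies the error by $I-e_ie_i^TB\ge0$ and the residual by $I-Be_ie_i^T\ge0$. For a given sequence of indices, componentwise inequalities between initial errors are therefore preserved, and a nonnegative residual remains nonnegative.

Part (i) of the following result is the case of \cite[Theorem~4]{FS} in which the weight vector is $u$. Part (ii) shows that it is exact for the randomized method.

\begin{theorem}\label{random:thm}
Let $B$ be a Stieltjes matrix.
\begin{itemize}
\item[(i)] If $A$ is dominated by $B$, then Algorithm~\ref{random:alg} with $p_i=u_i/U$ satisfies
\[
\Ex\|r^k\|_{u,1}\le(1-1/U)^k\|r^0\|_{u,1},
\]
and Algorithm~\ref{greedy:alg} satisfies the same bound without the expectation.
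\item[(ii)] If $A=B$ and $x^*-x^0\ge u$, then for every choice of the probabilities Algorithm~\ref{random:alg} satisfies
\[
\Ex\|x^*-x^k\|_1\ge U(1-1/U)^k .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Since $u^TB=\one^T$, inequality \eqref{dominate:eq} gives $\|r^{k+1}\|_{u,1}\le\|r^k\|_{u,1}-|r_i^k|$. Part (i) follows because
$\sum_i(u_i/U)|r_i^k|=\|r^k\|_{u,1}/U\le\|r^k\|_\infty$.

In (ii) we may assume $x^*-x^0=u$. Let $P=\operatorname{diag}(p_i)$ and $\langle x,y\rangle_B=y^TBx$. The errors are nonnegative, so
\[
\Ex\|x^*-x^k\|_1=\one^T(I-PB)^ku=\langle(I-PB)^ku,u\rangle_B .
\]
The matrix $PB$ is self-adjoint and positive definite for this inner product and has trace $1$. Hence the spectrum of $I-PB$ lies in $[0,1]$. Moreover, $\langle u,u\rangle_B=U$ and $\langle PBu,u\rangle_B=\one^TP\one=1$. Expanding $u$ in eigenvectors and applying Jensen's inequality to $t\mapsto t^k$ gives the assertion.
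\end{proof}

For $A=B$ and any positive initial error, the best rate of randomized Gauss-Seidel is thus
\begin{equation}\label{srand:eq}
s_{\rGS}=-\log(1-1/U)\in\Big[\frac1U,\frac1{U-1}\Big].
\end{equation}

The earlier bounds for Gauss-Southwell do not exceed this value. For a weight vector $v$ with $g=Bv>0$, the optimized factor in \cite[Theorem~4]{FS} is $1-1/\sum_j(v_j/g_j)$, and the symmetry of $B^{-1}$ gives
\[
\sum_j\frac{v_j}{g_j}=\frac12\sum_{i,j}(B^{-1})_{ij}\Big(\frac{g_i}{g_j}+\frac{g_j}{g_i}\Big)\ge U .
\]
The constant of \cite{Nutini} is $\mu_1=\min_{x\ne0}x^TBx/\|x\|_1^2$. By duality, $1/\mu_1=\max_{\|y\|_\infty\le1}y^TB^{-1}y=U$. As that bound concerns a squared norm, it yields the rate $s_{\rGS}/2$.

\section{A faster rate for Gauss-Southwell}\label{greedy:sec}

In this section $A$ is dominated by the Stieltjes matrix $B$, and we consider any run of Algorithm~\ref{greedy:alg}. Put $y^k=|r^k|$ and $M_k=\|r^k\|_\infty$. By \eqref{dominate:eq} there are vectors $d^k\ge0$ such that
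\begin{equation}\label{y:eq}
y^{k+1}=y^k-M_kBe_{i_k}-d^k,\qquad y^k_{i_k}=M_k,\qquad y^{k+1}_{i_k}=0 .
\end{equation}
The $d^k$ vanish if $A=B$ and $r^0\ge0$, which is the case to keep in mind. Multiplication by $B^{-1}\ge0$ gives
\begin{equation}\label{monotone:eq}
0\le B^{-1}y^{k+1}\le B^{-1}y^k-M_ke_{i_k}.
\end{equation}
In particular, $\sum_kM_k<\infty$.

The sequence $M_k$ is not monotone, and the gain over Theorem~\ref{random:thm} comes from the periods which it spends above its running minimum. We first show that during a period above a level $\theta$, the mean of the $M_j$, weighted by the $M_j$ themselves, is essentially at most $2\theta$.

\begin{lemma}\label{level:lem}
Let $\beta\ge\alpha+2$, and assume that $\max(M_\alpha,M_\beta)\le\theta<M_j$ for $\alpha<j<\beta$. If $B^{-1}y^\alpha\le mu$ for a number $m$, then
\[
\sum_{\alpha<j<\beta}M_j(M_j-2\theta)\le m\sum_{j=\alpha}^{\beta-1}u^Td^j .
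\]
\end{lemma}

\begin{proof}
For $\alpha\le j\le\beta$ let
\[
z^j=\sum_{t=\alpha}^{j-1}M_te_{i_t},\qquad \phi_j=(z^j)^T(y^\alpha+y^j).
\]
Summing \eqref{y:eq} gives $Bz^j\le y^\alpha-y^j$. This implies both $(y^\alpha-Bz^j)_{i_j}\ge M_j$ and $z^j\le B^{-1}y^\alpha\le mu$. Using \eqref{y:eq} and the symmetry of $B$, we obtain
\begin{align*}
\phi_{j+1}-\phi_j
&=M_j(y^\alpha+y^{j+1})_{i_j}+(z^j)^T(y^{j+1}-y^j)\\
&=M_j(y^\alpha-Bz^j)_{i_j}-(z^j)^Td^j\\
&\ge M_j^2-m\,u^Td^j .
\end{align*}
Since $\phi_\alpha=0$, it follows that $\phi_\beta\ge\sum_{j=\alpha}^{\beta-1}(M_j^2-m\,u^Td^j)$.

For an upper bound put $\Sigma=\sum_{\alpha<j<\beta}M_j$. Component $i_{\beta-1}$ of $y^\beta$ is zero, and $M_{\beta-1}>M_\alpha$. Therefore
\[
\phi_\beta=\sum_{j=\alpha}^{\beta-1}M_j\big(y^\alpha_{i_j}+y^\beta_{i_j}\big)
\le M_\alpha(M_\alpha+\Sigma)+M_\beta(M_\alpha+\Sigma-M_{\beta-1})
\le M_\alpha^2+2\theta\Sigma .
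\]
Comparing the two bounds proves the lemma.
\end{proof}

We now integrate over the level $\theta$, a device familiar from the proof of Gehring's lemma \cite{Gehring}. This converts Lemma~\ref{level:lem} into a bound on the \emph{number} of relaxations. Define
\[
F_m(y)=4m\,u^Ty-y^TB^{-1}y .
\]

\begin{lemma}\label{count:lem}
Let $k<\ell$ and $m=M_k>0$. Assume that $M_j>m$ for $k<j<\ell$ and that $M_\ell\le m$. Then
\[
3m^2(\ell-k)\le F_m(y^k)-F_m(y^\ell).
\]
\end{lemma}

\begin{proof}
From $y^k\le m\one$ and \eqref{monotone:eq} we have
\begin{equation}\label{mu:eq}
B^{-1}y^j\le mu\quad\text{for all }j\ge k.
\end{equation}
Put $\Delta=\sum_{j=k}^{\ell-1}u^Td^j$ and let $\theta\ge m$. The indices $j$ with $k\le j<\ell$ and $M_j>\theta$ split into maximal intervals $\alpha<j<\beta$, with $k\le\alpha$ and $\beta\le\ell$. The corresponding ranges $\alpha\le j<\beta$ are disjoint. Lemma~\ref{level:lem} thus gives
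\[
\sum_{k\le j<\ell,\ M_j>\theta}M_j(M_j-2\theta)\le m\Delta .
\]
We multiply by $2m^2\theta^{-3}$, whose integral over $[m,\infty)$ is $1$, and integrate. For $M\ge m$,
\[
\int_m^M2m^2\theta^{-3}M(M-2\theta)\,d\theta=M^2-4mM+3m^2 ,
\]
and so
\begin{equation}\label{integrated:eq}
3m^2(\ell-k)\le\sum_{j=k}^{\ell-1}(4mM_j-M_j^2)+m\Delta .
\end{equation}

For $k\le j<\ell$ let $\tilde y=y^j-M_jBe_{i_j}=y^{j+1}+d^j$. Because $u^TB=\one^T$, $y^j_{i_j}=M_j$ and $B$ has unit diagonal,
\[
F_m(y^j)-F_m(\tilde y)=4mM_j-M_j^2 .
\]
Since $B^{-1}\tilde y\le B^{-1}y^j$, inequality \eqref{mu:eq} gives
\[
F_m(\tilde y)-F_m(y^{j+1})=(d^j)^T\big(4mu-B^{-1}\tilde y-B^{-1}y^{j+1}\big)\ge2m\,u^Td^j .
\]
Summing over $j$ shows that $F_m(y^k)-F_m(y^\ell)$ is at least the right-hand side of \eqref{integrated:eq}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{greedy:thm}
Let $A$ be dominated by the Stieltjes matrix $B$. For every $x^0$ and every way of breaking ties, the Gauss-Southwell method has the following properties.
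\begin{itemize}
\item[(i)] For $0<\varepsilon<1$, the first index $k(\varepsilon)$ with $\|r^{k(\varepsilon)}\|_\infty\le\varepsilon\|r^0\|_\infty$ satisfies
\[
k(\varepsilon)\le U\Big(1+\frac23\log\frac1\varepsilon\Big).
\]
\item[(ii)] For all $k\ge0$,
\[
\|x^*-x^k\|_1\le\|r^k\|_{u,1}\le e^{3/2}\exp\Big(-\frac{3k}{2U}\Big)\,U\|r^0\|_\infty .
\]
In particular, its rate satisfies $s_{\GSW}\ge3/(2U)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $M_0=1$. For $m>0$ consider the potential
\[
\Psi(y,m)=\frac{F_m(y)}{3m^2}+\frac{2U}{3}\log m .
\]
It is nondecreasing in $m$, because
\begin{equation}\label{dpsi:eq}
m\,\frac{\partial\Psi}{\partial m}
=\frac23\Big(U-\frac{2u^Ty}{m}+\frac{y^TB^{-1}y}{m^2}\Big)
=\frac23\Big(\one-\frac ym\Big)^TB^{-1}\Big(\one-\frac ym\Big)\ge0 .
\end{equation}
On the box $0\le y\le m\one$, the gradient $4mu-2B^{-1}y$ of $F_m$ is nonnegative. Hence
\begin{equation}\label{box:eq}
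0=F_m(0)\le F_m(y)\le F_m(m\one)=3m^2U\quad\text{for }0\le y\le m\one .
\end{equation}

Let $k_0=0$, and let $k_{t+1}$ be the first index after $k_t$ with $M_{k_{t+1}}\le M_{k_t}$. Since $M_k\to0$, the index $k(\varepsilon)$ is finite, and it equals $k_T$ for some $T\ge1$. Put $m_t=M_{k_t}$ for $t<T$, and $m_T=\varepsilon$. Then $1=m_0\ge\cdots\ge m_T>0$. Lemma~\ref{count:lem} and \eqref{dpsi:eq} give, for $t<T$,
\[
k_{t+1}-k_t\le\Psi(y^{k_t},m_t)-\Psi(y^{k_{t+1}},m_t)
\le\Psi(y^{k_t},m_t)-\Psi(y^{k_{t+1}},m_{t+1}).
\]
We sum over $t$ and use \eqref{box:eq} at both ends:
\[
k(\varepsilon)\le\Psi(y^0,1)-\Psi(y^{k(\varepsilon)},\varepsilon)\le U-\frac{2U}3\log\varepsilon .
\]
This is (i).

For (ii), fix $k$ and let $\varepsilon=\exp(-3(k-U)/(2U))$. If $k>U$, then $k(\varepsilon)\le k$ by (i), and \eqref{monotone:eq} gives $B^{-1}y^k\le B^{-1}y^{k(\varepsilon)}\le\varepsilon u$. If $k\le U$, then $B^{-1}y^k\le B^{-1}y^0\le u\le\varepsilon u$. In both cases
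\[
|x^*-x^k|\le|A^{-1}|\,y^k\le B^{-1}y^k\le\varepsilon u ,
\]
and summing the components proves (ii).
\end{proof}

To run at its best rate, the randomized method has to be supplied with the vector $u$, itself the solution of a linear system. Gauss-Southwell achieves the larger rate without knowing $u$, or even $B$.

Theorem~\ref{greedy:thm} also gives a comparison of Stein-Rosenberg type. With $\rho=\rho(I-B)$ we have $U\le n/(1-\rho)$, so $n$ greedy relaxations have rate at least $\frac32(1-\rho)$. For $\rho\ge1/2$ this exceeds the rate $-\log\rho$ of a Jacobi iteration for $B$.

\section{Sharpness of the constant $3/2$}\label{sharp:sec}

For the matrix
\begin{equation}\label{two:eq}
B=\begin{pmatrix}1&-h\\-h&1\end{pmatrix},\qquad 0<h<1,
\end{equation}
and $r^0=e_1$, we have $s_{\GSW}=-\log h$ and $U=2/(1-h)$. Thus $Us_{\GSW}\to2$ as $h\to1$. To approach $3/2$ instead, we need periods above many different levels to be nested in one another. We obtain them by bordering \eqref{two:eq} repeatedly. In this section ties are resolved in favor of the smallest index, and $r$ denotes the vector $(1,\ldots,1,0)^T$ of the appropriate length.

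\begin{definition}
A \emph{cycle} is a triple $(B,K,\lambda)$ consisting of an irreducible Stieltjes matrix $B$, a positive integer $K$ and a number $0<\lambda<1$, such that Gauss-Southwell for $A=B$ and $r^0=r$ yields
\[
r^K=\lambda r\qquad\text{and}\qquad M_j>\lambda\quad\text{for }0\le j<K .
\]
With a cycle we associate
\[
z=x^K-x^0=(1-\lambda)B^{-1}r,\qquad S=r^Tz,\qquad T=r^TB^{-1}r=\frac{S}{1-\lambda}.
\]
\end{definition}

The iteration belonging to a cycle repeats itself up to scaling, so its rate is $-(\log\lambda)/K$. The matrix \eqref{two:eq} gives a cycle with $K=2$, $\lambda=h^2$ and $S=1$.

\begin{lemma}\label{operations:lem}
Let $(B,K,\lambda)$ be a cycle.
\begin{itemize}
\item[(i)] \emph{Repetition.} For every $N\ge1$, the triple $(B,NK,\lambda^N)$ is a cycle. Here $z$ and $S$ are multiplied by $1+\lambda+\cdots+\lambda^{N-1}$, and $T$ is unchanged.
\item[(ii)] \emph{Bordering.} Let $\eta=\lambda/S$ and assume that $\lambda'=(1+\eta)\lambda<1$. Put
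\[
B'=\begin{pmatrix}1&-\eta r^T\\-\eta r&B\end{pmatrix}.
\]
Then $(B',K+1,\lambda')$ is a cycle, with
\[
z'=\begin{pmatrix}1\\(1+\eta)z\end{pmatrix},\qquad
S'=1+(1+\eta)S=S+1+\lambda,\qquad
T'=T+\frac1{(1-\lambda)(1-\lambda')}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because scaling the residual does not change the greedy pick.

In (ii), the Schur complement of $B$ in $B'$ is $1-\eta^2T=(1-\lambda')/(1-\lambda)>0$. So $B'$ is an irreducible Stieltjes matrix. Starting from the residual $(1,r^T)^T$, the method relaxes the first component and arrives at $(0,(1+\eta)r^T)^T$.

Suppose that the $K$ relaxations of the given cycle are now performed on the trailing block. The residuals which are relaxed have the values $(1+\eta)M_j>\lambda'$. Meanwhile the first component grows monotonically from $0$ to
\[
\eta(1+\eta)r^Tz=(1+\eta)\lambda=\lambda'.
\]
The first component is therefore never maximal during these $K$ relaxations, and they are the ones that Gauss-Southwell performs. They leave $(1+\eta)\lambda r=\lambda'r$ in the trailing block. This proves that $(B',K+1,\lambda')$ is a cycle and gives $z'$ and $S'$. Finally, $\lambda'-\lambda=\lambda^2/S$, so
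\[
(1-\lambda')(T'-T)=S'-S+(\lambda'-\lambda)T=1+\lambda+\frac{\lambda^2}{1-\lambda}=\frac1{1-\lambda}.
\qedhere
\]
\end{proof}

\begin{theorem}\label{sharp:thm}
For every $\varepsilon>0$ there is an irreducible Stieltjes matrix with $n/U\le\varepsilon$ for which Gauss-Southwell, started with the residual $(1,\ldots,1,0)^T$, has rate
\[
s_{\GSW}\le\frac{3/2+\varepsilon}{U}.
\]
\end{theorem}

\begin{proof}
Fix $0<\delta\le1/4$ and an integer $N\ge2/\delta^2$. For any cycle write $\xi=1-\lambda$ and $a=-\log\lambda$. We start from \eqref{two:eq} with $h^{2N}=1-\delta$, repeated $N$ times. This cycle has $\xi=\delta$ and $S\ge N(1-\delta)\ge\delta^{-2}$. We then generate an infinite sequence of cycles by the rule
\begin{center}
if $\xi\ge\delta$, apply bordering; \qquad if $\xi<\delta$, apply twofold repetition.
\end{center}
As $S$ never decreases, we always have $\eta\le\delta^2$. A bordering thus gives $\xi'=\xi-\lambda\eta\ge\delta-\delta^2$ and is admissible. A repetition increases $\xi$ to a value below $2\delta$. Hence $\delta-\delta^2\le\xi\le2\delta$ throughout.

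We claim that
\begin{equation}\label{diverge:eq}
\sum_{\text{borderings}}\frac1{S'}=\infty .
\end{equation}
If there are only finitely many repetitions, this holds because eventually $S$ grows by at most $2$ per operation. Otherwise, note that each repetition lowers $\log\lambda$ by at least $\delta-\delta^2$, while a bordering raises it by $\log(1+\eta)\le1/S\le2/S'$. Since $\log\lambda$ stays bounded, \eqref{diverge:eq} follows.

Consider now $\varphi=K/(aT)$, so that $s_{\GSW}=1/(\varphi T)$. Repetition leaves $\varphi$ unchanged. For a bordering we have $a'T'\varphi'=1+aT\varphi$, $a-a'=\log(1+\eta)$ and $T=\lambda/(\eta\xi)$. With the formula for $T'$ this gives
\[
a'T'(\varphi'-\varphi)=1+\frac\varphi\xi\Big(\lambda\,\frac{\log(1+\eta)}{\eta}-\frac{a'}{\xi'}\Big).
\]
Since $\xi'<\xi\le1/2$, the logarithmic series yields
\[
\lambda\,\frac{\log(1+\eta)}\eta\ge1-\xi-\frac\eta2,\qquad
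1\le\frac{a'}{\xi'}\le1+\frac\xi2+\xi^2\le\frac32 .
\]
Put $c=3/2+3\delta$. Using $\eta\le\delta^2$ and $\delta\le\xi\le2\delta$, we get
\[
a'T'(\varphi'-\varphi)\ge1-\varphi\Big(\frac32+\frac{\eta}{2\xi}+\xi\Big)\ge1-c\varphi ,
\]
and therefore
\[
1-c\varphi'\le(1-c\varphi)\Big(1-\frac{c}{a'T'}\Big).
\]
Here $a'T'=S'a'/\xi'$ lies between $S'$ and $\frac32S'$, and $S'>c$. So the last factor lies in $[0,1-1/S']$. By \eqref{diverge:eq}, the positive part of $1-c\varphi$ tends to zero along our sequence. This means that
\begin{equation}\label{sT:eq}
\limsup Ts_{\GSW}\le c .
\end{equation}

It remains to replace $T$ by $U$. Because the last entry of $r$ is zero, all our matrices satisfy $Be_n=e_n-he_{n-1}$. Thus $B^{-1}e_n=e_n+hB^{-1}e_{n-1}\le e_n+B^{-1}r$. From $\one=r+e_n$ and $e_n^TB^{-1}r=Tz_n/S$ we obtain
\[
1\le\frac UT\le1+\frac{3z_n}{S}+\frac1T .
\]
The ratio $z_n/S$ is unchanged by repetition and is multiplied by $(1+\eta)S/S'=1-1/S'$ in a bordering. It tends to zero by \eqref{diverge:eq}. Initially $T\ge\delta^{-3}$, and each bordering adds at least $1/(4\delta^2)$ to $T$. So $T\ge n/(4\delta^2)\to\infty$. Hence $U/T\to1$ and $n/U\le4\delta^2$. In view of \eqref{sT:eq}, the theorem follows on taking $\delta$ small and going far enough along the sequence.
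\end{proof}

The ties in this construction can be removed. For $\vartheta<1$, border with $-\eta\vartheta r$, where $\eta=\lambda/(\vartheta^2S)$, and take $(1,\vartheta r^T)^T$ as the new vector $r$. The computation in Lemma~\ref{operations:lem} again gives $\lambda'=(1+\eta)\lambda$, and all picks are unique provided that $\vartheta M_j>\lambda$ for $j<K$. For a fixed finite sequence of operations all quantities are continuous in $\vartheta$, so it suffices to take $\vartheta$ close to $1$.

\section{A limit for all pick rules}\label{any:sec}

For a Stieltjes matrix $B$, no permutation of the equations brings the spectral radius of a Gauss-Seidel sweep below $\rho(I-B)^2$; see Varga \cite{Varga}. A general pick rule may relax some components more often than others, and it can beat that value. The next theorem bounds what it can achieve. The combination of an energy identity with the Cauchy-Schwarz inequality in its proof is taken from the work of Florescu, Peres and R\'acz on controlled diffusion \cite[Lemma~2.6]{FPR}. We apply it after a change of measure which makes the relaxations conserve mass.

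\begin{theorem}\label{any:thm}
Let $A=B$ be an irreducible Stieltjes matrix and put
\[
W=\sum_{i=1}^n\sqrt{u_i(u_i-1)},\qquad\text{so that}\quad 0<U-n<W<U .
\]
If $x^*-x^0\ge u$, then for every sequence of indices $i_0,i_1,\ldots$ the relaxations \eqref{relax:eq} satisfy
\[
\|x^*-x^k\|_1\ge W\exp(-2k/W)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $H=I-B$. Then $Hu=u-\one$, and this vector is positive by irreducibility. Put $w_i=\sqrt{u_i(u_i-1)}$. The initial residual with components $r_i^0=w_i/u_i\le1$ has an error between $0$ and $u$, so it suffices to treat this residual. For it, $\|x^*-x^k\|_1=u^Tr^k$.

The numbers $Q_{\ell i}=u_\ell h_{\ell i}/(u_i-1)$ form a column stochastic matrix $Q$ with zero diagonal. Relaxing component $i$ sets $u_ir_i$ to zero and adds $(1-1/u_i)Q_{\ell i}\,u_ir_i$ to $u_\ell r_\ell$ for $\ell\ne i$. We represent this by a random walk $X_j$. The state $X_0$ has distribution $w/W$. If $X_j\ne i_j$, then $X_{j+1}=X_j$. If $X_j=i_j$, then $X_{j+1}=\ell$ with probability $Q_{\ell i_j}$. Let
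\[
Z_k=\prod_{j<k:\ X_j=i_j}(1-1/u_{i_j}).
\]
By induction on $k$, we have $u_\ell r^k_\ell=W\,\Ex\big(Z_k1_{\{X_k=\ell\}}\big)$.

Let $q^j$ be the distribution of $X_j$, and put $t_j=q^j_{i_j}/w_{i_j}$ and $Y=\sum_{j<k}t_j$. The inequality $\log\tau\le\tau^{1/2}-\tau^{-1/2}$ for $\tau\ge1$ gives $-\log(1-1/u_i)\le1/w_i$. By Jensen's inequality,
\begin{equation}\label{jensen:eq}
u^Tr^k=W\,\Ex Z_k\ge W\exp(\Ex\log Z_k)\ge We^{-Y}.
\end{equation}

To bound $Y$, let $\Lambda=(I-Q)\operatorname{diag}(w_i^2)$. Its off-diagonal entries are $-u_\ell h_{\ell i}u_i$, and its columns sum to zero. So $\Lambda$ is symmetric and positive semidefinite, with diagonal entries $w_i^2$. The definition of the walk gives
\[
q^j=q^0-\Lambda v^j,\qquad\text{where } v^0=0,\quad v^{j+1}=v^j+\frac{t_j}{w_{i_j}}\,e_{i_j}.
\]
For $\Phi(v)=2v^Tq^0-v^T\Lambda v$ we therefore have
\[
\Phi(v^{j+1})-\Phi(v^j)=2\,\frac{t_j}{w_{i_j}}\,q^j_{i_j}-t_j^2=t_j^2 .
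\]
For $k\ge1$, the Cauchy-Schwarz inequality now yields
\[
\frac{Y^2}{k}\le\sum_{j<k}t_j^2=\Phi(v^k)\le2(v^k)^Tq^0=\frac{2Y}{W}.
\]
Thus $Y\le2k/W$, and \eqref{jensen:eq} completes the proof.
\end{proof}

Since the sequence of indices is arbitrary, Theorem~\ref{any:thm} covers each run of any adaptive or random rule, even one that knows the solution. Together with the earlier theorems it answers the question posed in the introduction.

\begin{corollary}\label{main:cor}
Let $A=B$ be an irreducible Stieltjes matrix, and let $r^0\ge0$, $r^0\ne0$.
\begin{itemize}
\item[(i)] The rates of Gauss-Southwell and of the best randomized Gauss-Seidel method satisfy
\[
\frac32\Big(1-\frac1U\Big)\le\frac{s_{\GSW}}{s_{\rGS}}\le\frac{2}{1-n/U}.
\]
Each of the values $3/2$ and $2$ is the limit of this ratio along a sequence of examples with $n/U\to0$.
\item[(ii)] No sequence of relaxations has a rate larger than $\frac43(1-n/U)^{-1}s_{\GSW}$.
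\end{itemize}
\end{corollary}

\begin{proof}
By irreducibility the initial error $B^{-1}r^0$ is positive, so after scaling it is at least $u$. The inequalities follow from \eqref{srand:eq} and Theorems~\ref{greedy:thm} and~\ref{any:thm}. The examples are those of Theorem~\ref{sharp:thm} and the matrices \eqref{two:eq}.
\end{proof}

Neither the bound $3/(2U)$ nor the bound $2/(U-n)$ extends to all M-matrices. Let $A=I-H$ with $He_1=\rho e_n$ and $He_i=\rho e_{i-1}$ for $i>1$, where $0<\rho<1$. Then $U=\one^TA^{-1}\one=n/(1-\rho)$. With $g=\rho^{1/(n-1)}$, a greedy relaxation maps the residual $(1,g,\ldots,g^{n-2},0)^T$ to $g$ times a cyclic shift of itself. Hence $Us_{\GSW}\to n/(n-1)$ as $\rho\to1$, and for large $n$ the bound of \cite{FS} is nearly attained. For $r^0=e_1$, on the other hand, $s_{\GSW}=-\log\rho$ and $Us_{\GSW}\to n$.

\subsection*{Example: the model problem}

Let $B$ be the five-point Dirichlet Laplacian on an $N\times N$ grid in the unit square, divided by $4$, and let $h=1/(N+1)$. Expanding $\one$ in the discrete sine basis gives
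\[
U=\sum_{\substack{j,\ell\le N\\ j,\ell\text{ odd}}}
\frac{4h^2\cot^2(j\pi h/2)\cot^2(\ell\pi h/2)}{\sin^2(j\pi h/2)+\sin^2(\ell\pi h/2)} .
\]
By dominated convergence, as $h\to0$,
\[
h^4U\to\frac{256\,\sigma}{\pi^6},\qquad
\sigma=\sum_{j,\ell\text{ odd}}\frac1{j^2\ell^2(j^2+\ell^2)}=0.5279\ldots,
\]
and in particular $n/U\to0$. A sweep of cyclic Gauss-Seidel in the natural order has the classical spectral radius $\cos^2\pi h$. Its rate per relaxation is $s_{\mathrm{cyc}}\sim\pi^2h^4$, so that $Us_{\mathrm{cyc}}\to256\sigma/\pi^4=1.387\ldots$. For a positive initial error we obtain the following limiting rates, in units of $s_{\mathrm{cyc}}$ and rounded to two decimals.

\begin{center}
\begin{tabular}{lc}
\hline
randomized Gauss-Seidel, uniform probabilities & $0.50$\\
randomized Gauss-Seidel, best probabilities (Theorem~\ref{random:thm}) & $0.72$\\
Gauss-Southwell, lower bound from \cite{Nutini} & $0.36$\\
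Gauss-Southwell, best lower bound from \cite{FS} & $0.72$\\
Gauss-Southwell, lower bound from Theorem~\ref{greedy:thm} & $1.08$\\
any pick rule, upper bound from Theorem~\ref{any:thm} & $1.44$\\
\hline
\end{tabular}
\end{center}

Thus on all sufficiently fine grids Gauss-Southwell has a strictly larger rate than cyclic Gauss-Seidel. The earlier bounds do not decide this comparison.

\section{Conclusion}

For Stieltjes matrices with $U\gg n$ and positive initial errors, Gauss-Southwell is between $3/2$ and $2$ times as fast as randomized Gauss-Seidel with optimal probabilities, and both constants are sharp. No other pick rule improves on it by more than the factor $4/3$. The lower bound on its rate holds for all starting vectors and for all matrices dominated by a Stieltjes matrix.

These comparisons count relaxations and leave aside the cost of locating the largest residual. The rate $s_{\rGS}$ refers, as in \cite{FS}, to expected norms; a single random run may decay faster, within the limit set by Theorem~\ref{any:thm}. We have not determined where between $1.08$ and $1.44$ the rate of Gauss-Southwell lies for the model problem.

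\end{document}
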